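\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\mathbb D}\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathbf i}\newcommand{\J}{\mathbf j}\newcommand{\K}{\mathbf k}
\newcommand{\bn}{\boldsymbol n}\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}\newcommand{\cR}{\mathcal R}
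\newcommand{\cI}{\mathcal I}\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\seeproof}[1]{\par\noindent\emph{See Appendix~\ref{#1} for the proof.}\par\medskip}

\title{Gap filling and optimal outlier counts for Hermitian quaternion block multilevel Toeplitz matrix sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weyl distribution of a Hermitian quaternion Toeplitz sequence with $d$ levels and $s\times s$ blocks is carried by the spectral essential range of a complex $2s\times2s$ symbol $G$. It does not tell whether the gaps of that range contain eigenvalues. We show that the quaternion structure forces eigenvalues into certain gaps, and we find the least possible order of their number. Let the generating function be essentially bounded, let every level have size $n$, and put $q=\min\{d,3\}$. In every open interval that meets one of the $s$ bands $[\essinf\lambda_{2k-1}(G),\esssup\lambda_{2k}(G)]$, the number of eigenvalues grows faster than $n^{d-q}$. In particular, for $s=1$ the spectra converge to a whole interval, which is a quaternion multilevel version of the Hartman--Wintner theorem. For regulated generating functions, a class of piecewise continuous type, the number is eventually at least $c\,n^{d-q}(\log n)^q$. Both bounds are optimal for every $d$, and both fail for general complex block symbols. The proofs combine an index bundle for Toeplitz operators on the polydisc with the Borsuk--Ulam theorem.
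\end{abstract}

\section{Introduction}\label{sec:intro}

Hermitian quaternion Toeplitz matrices arise in quaternion signal processing, and the analysis of iterative solvers for them depends on the position of their eigenvalues. Lin, Ng and Pan \cite{LNP} proved localization and distribution theorems in the scalar unilevel case. Lailoune, Loi and Serra-Capizzano \cite{LLS} extended them to $d$ levels, to $s\times s$ blocks, and to all single-axis Fourier kernels. The results are expressed through a Hermitian complex symbol $G$ of size $2s$, with eigenvalues $\lambda_1(G)\le\dots\le\lambda_{2s}(G)$. All eigenvalues of the Toeplitz matrices lie in
\[
[m,M]=[\essinf\lambda_1(G),\ \esssup\lambda_{2s}(G)],
\]
and all but a vanishing fraction lie near the spectral essential range $\cR(G)$.

For discontinuous generating functions, such as the sign-type symbols tested in \cite{LLS}, the set $\cR(G)$ can be much smaller than $[m,M]$. We ask the following question.
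\begin{quote}
\emph{Which gaps of $\cR(G)$ must contain eigenvalues, and how few can they contain?}
\end{quote}

The complex theory suggests two opposite answers. For a bounded real scalar symbol, the Hartman--Wintner theorem \cite{HW} says that the spectrum of the Toeplitz operator fills every gap. For a complex $2\times2$ symbol a gap can be empty, as the constant $\diag(-1,1)$ shows. A scalar quaternion function is scalar in one sense and $2\times2$ in another. We shall see that all its gaps are filled, and that with $n$ points per level the minimal number of eigenvalues in a subinterval of a gap has, for regulated symbols, the following order:
\[
\begin{array}{c|ccccc}
d&1&2&3&4&5\\ \hline
\text{order}&\log n&(\log n)^2&(\log n)^3&n(\log n)^3&n^2(\log n)^3
\end{array}
\]
The pattern changes after $d=3$, the number of imaginary units of $\HH$.

With $q=\min\{d,3\}$, our results are as follows. The lower bounds are also proved for unequal level sizes.
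\begin{enumerate}
\item For every essentially bounded generating function of a Hermitian sequence, the number of eigenvalues in an open interval that meets a band $[\essinf\lambda_{2k-1}(G),\esssup\lambda_{2k}(G)]$, divided by $n^{d-q}$, tends to infinity (Theorem~\ref{thm:bounded}).
\item Consequently, for bounded scalar generating functions the spectra converge to $[m,M]$, for every kernel and every number of levels (Corollary~\ref{cor:HW}).
\item For regulated generating functions (Definition~\ref{def:reg}), the number in item 1 is eventually at least $c\,n^{d-q}(\log n)^q$ (Theorem~\ref{thm:reg}).
\item In general the bands cannot be enlarged, and the orders in items 1 and 3 cannot be improved for any $d$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

The closest quantitative results concern prescribed discontinuities. Jumps in one variable produce logarithmically many eigenvalues in a gap, by Landau and Widom \cite{LW} and Basor \cite{Basor}; block determinants with jumps are treated in \cite{BEV}. For Wiener--Hopf operators in several variables, a jump across a hypersurface gives a term of order $n^{d-1}\log n$, by the Widom--Sobolev formula \cite{Sobolev} and its matrix version \cite{BM}. Bollmann \cite{Bollmann} studies the point discontinuity of the massless Dirac projection. These works compute asymptotic coefficients, which we do not do. Our bounds, in turn, need no description of the discontinuities and hold in every subinterval of a band.

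Several ideas that we use have a history. For one level, the symbol of an invertible Hermitian block Toeplitz operator has constant inertia, by factorization theory \cite{LS}. The symmetry of $G$ is the time-reversal symmetry of spin-$\frac12$ particles, and our parity obstruction is akin to the filling constraints of solid state physics \cite{WPVZ}. Lemma~\ref{lem:sphere} is an elementary case of the theory of ``Quaternionic'' bundles \cite{DG}, proved with the sewing matrix of \cite{FK}. The operator in the proof of Proposition~\ref{prop:bundle} is a compression of the Dirac operator of a commuting tuple \cite{Arveson}. Our task is to make such topological arguments work for measurable symbols in several variables, and to turn them into sharp counts.

\paragraph{Organization of the work.}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:parity} develops the parity obstruction. The lower bounds are stated in Section~\ref{sec:main}, and Section~\ref{sec:examples} shows that they are optimal. Section~\ref{sec:concl} lists open questions. Appendix~\ref{app:known} records the known results that we use, and Appendices~\ref{app:index} and~\ref{app:count} contain the proofs.

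\section{Definitions and preliminary tools}\label{sec:prelim}

We identify $z\in\TT^d$ with $\theta\in[-\pi,\pi)^d$ through $z_j=e^{\I\theta_j}$. On every torus, $\mu$ is the Haar probability measure. The Euclidean norm of a vector and the spectral norm of a matrix are written $|\cdot|$, and $\|\cdot\|_p$ is the corresponding $L^p(\mu)$ norm. The open unit disc is $\DD$, and $\bn\to\infty$ means $\min_jn_j\to\infty$.

\subsection{Quaternion Toeplitz matrices and embedded symbols}

Let $F=Z+W\J\in L^\infty(\TT^d;\HH^{s\times s})$, with $Z$ and $W$ complex. Fix the set $\tau\subseteq\{1,\dots,d\}$ of levels whose Fourier kernel acts on the left, and put
\[
\widehat F(k)=\int e^{-\I\sum_{j\in\tau}k_j\theta_j}\,F(\theta)\,e^{-\I\sum_{j\notin\tau}k_j\theta_j}\,d\mu,
\qquad
T^\tau_{\bn}(F)=\bigl[\widehat F(k-l)\bigr]_{0\le k_j,l_j<n_j}.
\]
Let $\theta^\tau$ be $\theta$ with the signs of the coordinates in $\tau$ reversed. The \emph{embedded symbol} is
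\begin{equation}\label{eq:G}
G(\theta)=\begin{bmatrix}Z(\theta)&W(-\theta^\tau)\\[2pt]-\overline{W(\theta^\tau)}&\overline{Z(-\theta)}\end{bmatrix}.
\end{equation}
We use the following facts from \cite[Section~4]{LLS}. The matrices $T^\tau_{\bn}(F)$ are Hermitian for all $\bn$ exactly when $Z=Z^*$ and $W(-\theta)=-W(\theta)^{\mathsf T}$ a.e.; we then say that $F$ is of \emph{Hermitian type}. In that case $G$ is Hermitian a.e., the eigenvalues of $T^\tau_{\bn}(F)$ lie in $[m,M]$, and the complex Toeplitz matrix $T_{\bn}(G)$ has the same eigenvalues with doubled multiplicities.

For a $2s\times2s$ complex symbol $H$, set
\[
H^\sharp(z)=\mathsf J\,\overline{H(\bar z)}\,\mathsf J^{-1},
\qquad \mathsf J=\begin{bmatrix}0&I_s\\-I_s&0\end{bmatrix}.
\]
Formula \eqref{eq:G} gives $G^\sharp=G$. The quaternion structure enters our lower bounds only through this identity.

\subsection{Bands and counting functions}

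\begin{definition}[Bands]
For $F$ of Hermitian type, let $\cR(G)$ be the union of the essential ranges of $\lambda_1(G),\dots,\lambda_{2s}(G)$, and let
\[
\cB_k=[\essinf\lambda_{2k-1}(G),\ \esssup\lambda_{2k}(G)],
\qquad \cB(G)=\cB_1\cup\dots\cup\cB_s .
\]
We write $N_{\bn}(I)$ for the number of eigenvalues of $T^\tau_{\bn}(F)$ in $I$, counted with multiplicity.
\end{definition}

Clearly $\cR(G)\subseteq\cB(G)\subseteq[m,M]$, and $\cB(G)=[m,M]$ if $s=1$. When $F$ is continuous, the eigenvalues of $G$ at $\theta=0$ have even multiplicity, so $\cR(G)=\cB(G)$. Our results therefore concern discontinuous functions.

Throughout, $q=\min\{d,3\}$. If $n_{(1)}\ge\dots\ge n_{(d)}$ are the level sizes in decreasing order, put
\[
\beta(\bn)=\prod_{j>q}n_{(j)},\qquad
\beta_{\log}(\bn)=\beta(\bn)\prod_{j\le q}\log n_{(j)},
\]
where an empty product is $1$. When all $n_j\ge3$, every set $J$ of $q$ levels satisfies
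\begin{equation}\label{eq:min}
\prod_{j\notin J}n_j\ge\beta(\bn),\qquad
\prod_{j\in J}\log n_j\prod_{j\notin J}n_j\ge\beta_{\log}(\bn).
\end{equation}

\begin{definition}[Regulated functions]\label{def:reg}
A bounded Borel function on $\TT^d$ has \emph{bounded variation on circles} if there is $V<\infty$ such that, whenever all variables but one are fixed, the resulting function on $\TT$ has total variation at most $V$. A \emph{regulated} function is an $L^\infty$ limit of such functions.
\end{definition}

Regulated functions form an algebra. It contains the continuous functions and the indicators of Borel sets that meet each coordinate circle in a bounded number of arcs. For $d=1$ it is the usual algebra of piecewise continuous functions. All the test symbols of \cite{LLS} are regulated.

\subsection{Toeplitz operators and M\"obius transforms}

Let $\mathcal H=H^2(\TT^d;\CC^{2s})$, let $P_+$ be the orthogonal projection of $L^2$ onto $\mathcal H$, and let $T(H)x=P_+(Hx)$. Let $\cP_{\bn}\subset\mathcal H$ consist of the polynomials of degree less than $n_j$ in each $z_j$, and write $\cP_R$ when all $n_j=R$. Then $T_{\bn}(H)$ is the compression of $T(H)$ to $\cP_{\bn}$.

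Let $S_j$ be multiplication by $z_j$ on $\mathcal H$. The projection $E_j=1-S_jS_j^*$ is integration in $z_j$. The antiunitary $(\Theta x)(z)=\mathsf J\,\overline{x(\bar z)}$ satisfies
\begin{equation}\label{eq:Theta}
\Theta^2=-1,\qquad \Theta S_j=S_j\Theta,\qquad \Theta T(H)\Theta^{-1}=T(H^\sharp).
\end{equation}

Let $\cX$ be the set of Hermitian $2s\times2s$ symbols with $\|H\|_\infty\le1$, \emph{endowed with the $L^1$ metric}. All $L^p$ metrics with $p<\infty$ give the same topology on $\cX$, and $H\mapsto T(H)$ is strongly continuous on it. Hence, for $\eps>0$, the set
\[
\cX_\eps=\{H\in\cX:\ \|T(H)x\|\ge\eps\|x\|\text{ for all }x\in\mathcal H\}
\]
is closed. It is invariant under the isometry $\sharp$. Constant matrices are regarded as symbols, and $\nu(C)$ denotes the number of negative eigenvalues of a Hermitian matrix $C$.

For $a\in\overline\DD{}^d$ and a Borel representative of $H\in\cX$ that is everywhere Hermitian of norm at most $1$, put
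\[
H_a=H\circ\psi_a,\qquad \psi_a(z)=\Bigl(\frac{z_j+a_j}{1+\bar a_jz_j}\Bigr)_{j=1}^d .
\]
If $|a_j|=1$, the $j$th component of $\psi_a$ is the constant $a_j$, so that this variable is frozen. In particular, $H_\zeta$ is the constant $H(\zeta)$ for $\zeta\in\TT^d$. Note that $(H_a)^\sharp=(H^\sharp)_{\bar a}$.

\begin{lemma}[M\"obius transforms]\label{lem:mobius}
Let $H\in\cX$.
\begin{enumerate}
\item[(a)] For $a\in\DD^d$, the operators $T(H_a)$ and $T(H)$ are unitarily equivalent. The map $a\mapsto H_a$ is continuous from $\DD^d$ to $\cX$.
\item[(b)] For a.e.\ $\zeta\in\TT^d$, the map $r\mapsto H_{r\zeta}$ is continuous on $[0,1]^d$, where $r\zeta=(r_j\zeta_j)_j$.
\item[(c)] If $H$ is regulated, then $\{H_a:a\in\DD^d\}$ is relatively compact in $\cX$.
\end{enumerate}
\end{lemma}
\seeproof{app:index}

\section{A parity obstruction for invertible Toeplitz operators}\label{sec:parity}

A measurable symbol has no value at $\theta=0$, so the pairing of its eigenvalues cannot be read off there. We recover the pairing from an index. The analytic input is that a product which passes through every face of the lattice orthant is compact, however rough the symbol.

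\begin{lemma}[Compactness at the corner]\label{lem:corner}
Let $K(H)$ be a fixed finite product of the operators $T(H)$, $S_j$, $S_j^*$, $E_j$, in which each of $E_1,\dots,E_d$ occurs. Then $K(H)$ is compact, and $H\mapsto K(H)$ is norm continuous on $\cX$.
\end{lemma}
\seeproof{app:index}

\begin{proposition}[Index bundle]\label{prop:bundle}
Let $X\subseteq\cX_\eps$ be compact and $\sharp$-invariant. There are a Hilbert space with an antiunitary $\Theta$ satisfying $\Theta^2=-1$, an even integer $e$, and a norm continuous map $\Pi$ from $X$ to the finite-rank orthogonal projections of that space, such that
\[
\Pi(H^\sharp)=\Theta\,\Pi(H)\,\Theta^{-1}\quad(H\in X),
\qquad
\rank\Pi(C)=e+\nu(C)\quad(C\in X\text{ constant}).
\]
\end{proposition}
\seeproof{app:index}

The number three enters through the next lemma.

\begin{lemma}[Even rank over the three-sphere]\label{lem:sphere}
Let $\Theta$ be an antiunitary with $\Theta^2=-1$. Let $x\mapsto\Pi_x$ be a norm continuous family of finite-rank orthogonal projections, indexed by the sphere $\mathbb S^3$, with $\Pi_{-x}=\Theta\Pi_x\Theta^{-1}$. Then their rank is even.
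\end{lemma}
\seeproof{app:index}

Let $Y$ be the union of the closed $q$-dimensional faces of $[-1,1]^d$, and let $\one=(1,\dots,1)$. Each such face is described by a set $J$ of $q$ free coordinates and by signs $t_j=\sigma_j$ for $j\notin J$. There are at most $3^d$ of them.

\begin{proposition}[Obstruction on a cube]\label{prop:cube}
Let $X\subseteq\cX_\eps$ be compact and $\sharp$-invariant. There is $\delta>0$ with the following property. Suppose that $t\mapsto H_t$ is continuous from $Y$ to $\cX$, that $\dist(H_t,X)<\delta$ on $Y$, and that $\|H_{\pm\one}-C_\pm\|_1<\delta$ for two constants $C_\pm\in X$. Then:
\begin{enumerate}
\item[(a)] $\nu(C_+)=\nu(C_-)$;
\item[(b)] if moreover $H_{-t}=H_t^\sharp$ on $Y$, then $\nu(C_+)$ is even.
\end{enumerate}
\end{proposition}
\seeproof{app:index}

\section{Eigenvalues in the gaps of the essential range}\label{sec:main}

In this section $s$, $d$ and the kernel $\tau$ are arbitrary.

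\subsection{Bounded generating functions}

\begin{theorem}[Gap filling]\label{thm:bounded}
Let $F\in L^\infty(\TT^d;\HH^{s\times s})$ be of Hermitian type, and let $I$ be an open interval that meets $\cB(G)$. Then
\[
\lim_{\bn\to\infty}\frac{N_{\bn}(I)}{\beta(\bn)}=\infty .
\]
\end{theorem}
\seeproof{app:count}

The proof shows that truncating $q$ suitable levels already closes the gap, for a set of positive measure of values of the other variables. In the scalar case, the theorem identifies the limit of the spectra.

\begin{corollary}[Quaternion multilevel Hartman--Wintner theorem]\label{cor:HW}
Let $F\in L^\infty(\TT^d;\HH)$ be of Hermitian type. As $\bn\to\infty$, the spectrum of $T^\tau_{\bn}(F)$ converges to $[m,M]$ in the Hausdorff metric. In particular, the matrices have uniformly bounded inverses along some sequence $\bn\to\infty$ if and only if $m>0$ or $M<0$.
\end{corollary}
\seeproof{app:count}

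\subsection{Regulated generating functions}

For regulated functions, each of the $q$ levels contributes at logarithmically many scales.

\begin{theorem}[Logarithmic lower bound]\label{thm:reg}
Let $F\in L^\infty(\TT^d;\HH^{s\times s})$ be regulated and of Hermitian type, and let $I$ be an open interval that meets $\cB(G)$. There are $c>0$ and $n_0$, depending on $G$ and $I$, such that
\[
N_{\bn}(I)\ge c\,\beta_{\log}(\bn)\qquad\text{whenever }\min_jn_j\ge n_0 .
\]
For $\bn=(n,\dots,n)$, the right-hand side is $c\,n^{d-q}(\log n)^q$.
\end{theorem}
\seeproof{app:count}

\section{Extremal examples}\label{sec:examples}

Our examples are scalar relatives of the piecewise constant Hermitian test symbol of \cite{LLS}. For an odd measurable function $f:\TT\to\{-1,1\}$, put
\[
F_f(\theta)=f(\theta_1)+f(\theta_2)\J+f(\theta_3)\K,
\]
omitting the terms whose index exceeds $d$. This function is of Hermitian type. By \eqref{eq:G}, its embedded symbol is
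\begin{equation}\label{eq:pauli}
G_f(\theta)=\sum_{j\le q}f(\theta_j)\Gamma_j,
\end{equation}
where the $\Gamma_j$ are distinct Pauli matrices, up to signs that depend on $\tau$. Thus
\[
\cR(G_f)=\{-\sqrt q,\sqrt q\},\qquad \cB(G_f)=[-\sqrt q,\sqrt q].
\]
The constant complex symbol $\diag(-\sqrt q,\sqrt q)$ has the same eigenvalues as $G_f$ almost everywhere, and its Toeplitz matrices have no eigenvalue in the gap. So the results of Section~\ref{sec:main} fail without the identity $G^\sharp=G$, and they cannot be deduced from the Weyl distribution.

\begin{theorem}[Optimality]\label{thm:sharp}
The following hold for every $d$ and every kernel.
\begin{enumerate}
\item[(a)] Any $s$ disjoint compact intervals are the bands of a regulated $s\times s$ function of Hermitian type whose Toeplitz matrices have no eigenvalue outside these intervals.
\item[(b)] The function $F_{\sgn}$ is regulated, and for $0<t<1$ it satisfies
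\[
N_{\bn}\bigl((-t,t)\bigr)\le C_t\,\beta_{\log}(\bn)\qquad(n_1\ge\dots\ge n_d\ge2).
\]
\item[(c)] For every positive sequence $\omega_n\to\infty$ there is an odd measurable $f:\TT\to\{-1,1\}$ such that $F_f$ satisfies
\[
N_{(n,\dots,n)}\bigl((-\tfrac15,\tfrac15)\bigr)\le\omega_n\,n^{d-q}\qquad\text{for infinitely many }n .
\]
\end{enumerate}
\end{theorem}
\seeproof{app:count}

Part (b) shows that the order in Theorem~\ref{thm:reg} is attained. Part (c) shows that the divergence in Theorem~\ref{thm:bounded} has no universal rate, so Theorem~\ref{thm:reg} needs a regularity assumption.

\section{Conclusions and open questions}\label{sec:concl}

For bounded generating functions of Hermitian type, the eigenvalue functions of the embedded symbol act in consecutive pairs, and the spectra fill the interval spanned by each pair. We have found the least possible order of the number of eigenvalues involved, both for bounded and for regulated functions. The following questions are not addressed here:
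\begin{itemize}
\item the best constant in Theorem~\ref{thm:reg}, for which our compactness argument gives no value;
\item the speed of convergence in Corollary~\ref{cor:HW} for regulated functions;
\item the case of unbounded integrable generating functions.
\end{itemize}

\appendix

\section{Known results used in the paper}\label{app:known}

\paragraph{(A1) Block multilevel Szeg\H o theorem.}
Let $\Psi$ be a bounded Hermitian matrix function on $\TT^k$ and let $I\subseteq\RR$ be open. The distribution theorem of \cite{Tilli}, applied to test functions increasing to the indicator of $I$, gives
\[
\liminf_{\bn\to\infty}\frac{\#\{i:\lambda_i(T_{\bn}(\Psi))\in I\}}{n_1\cdots n_k}
\ge\int\#\{i:\lambda_i(\Psi)\in I\}\,d\mu .
\]
For $k=0$ we regard $\TT^0$ as a point and set $T_{\bn}(\Psi)=\Psi$, so that the inequality is trivial.

\paragraph{(A2) Mixed norms.}
For $\mathbf p\in(1,\infty)^d$, the norm of $L^{\mathbf p}(\TT^d)$ is obtained by taking the $L^{p_1}$ norm in $z_1$, then the $L^{p_2}$ norm in $z_2$, and so on. The Riesz projection in each variable is bounded on $L^{\mathbf p}$, and hence so is $P_+$. This is the vector-valued M.~Riesz theorem, since iterated $L^p$ spaces with $1<p<\infty$ are UMD spaces \cite[Chapters~4 and~5]{HNVW}.

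\paragraph{(A3) Poisson integrals.}
For $a\in\DD^d$, let
\[
k_a(z)=\prod_{j}\frac{(1-|a_j|^2)^{1/2}}{1-\bar a_jz_j},\qquad U_ax=k_a\cdot(x\circ\psi_{-a}).
\]
Then $\psi_{-a}=\psi_a^{-1}$, and $\int f\circ\psi_a\,d\mu=\int f|k_a|^2d\mu$ is the Poisson integral of $f$ at $a$. The operator $U_a$ is unitary on $L^2$ and maps $\mathcal H$ onto itself. In one variable, the radial maximal function of the Poisson integral is bounded on $L^2$ \cite[Chapter~I]{Garnett}.

\paragraph{(A4) Topology.}
Every complex vector bundle over $\mathbb S^3$ is trivial, because $\pi_2(U(k))=0$. There is no continuous odd map $\mathbb S^3\to\mathbb S^1$, by the Borsuk--Ulam theorem. The $3$-skeleton of a contractible cell complex is $2$-connected, by cellular approximation. See \cite{Hatcher}.

\section{Proofs of the preliminary and index results}\label{app:index}

\begin{proof}[Proof of Lemma~\ref{lem:mobius}]
(a) By (A3), $U_a$ commutes with $P_+$. Since $U_a(H_ax)=H\,U_ax$, we get
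\begin{equation}\label{eq:cov}
T(H)U_a=U_aT(H_a).
\end{equation}
If $H'$ is a continuous matrix function, then $a\mapsto H'_a\in L^1$ is continuous on $\overline\DD{}^d$ by dominated convergence. Moreover $\|H_a-H'_a\|_1\le\|k_a\|_\infty^2\|H-H'\|_1$. So $a\mapsto H_a$ is a locally uniform limit of continuous maps on $\DD^d$.

(b) Let $\mathcal M_jf$ be the maximum of $|f|$ and the radial maximal function of $|f|$ in the $j$th variable. For continuous $H'$,
\[
\sup_{r\in[0,1]^d}\|H_{r\zeta}-H'_{r\zeta}\|_1\le\bigl(\mathcal M_1\cdots\mathcal M_d|H-H'|\bigr)(\zeta).
\]
Let $H'$ run through a sequence for which the norms $\|H-H'\|_2$ are summable. By (A3), the right-hand side tends to $0$ for a.e.\ $\zeta$. For such $\zeta$, the map $r\mapsto H_{r\zeta}$ is a uniform limit of continuous maps.

(c) Suppose first that $H$ has variation at most $V$ on every coordinate circle. Each component of $\psi_a$ is a homeomorphism of $\TT$, so $H_a$ has the same property. Translating one angle by $t$ therefore changes $H_a$ by at most $V|t|$ in $L^1$. By the Kolmogorov--Riesz criterion, the family $\{H_a\}$ is totally bounded. Total boundedness passes to $L^\infty$ limits, because $\|H_a-H'_a\|_1\le\|H-H'\|_\infty$. Finally, $\cX$ is complete.
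\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
Suppose that $T(H)$ occurs $k$ times. Replace these factors by $T(H_1),\dots,T(H_k)$, with arbitrary bounded symbols. The result $K(H_1,\dots,H_k)$ is multilinear in the symbols.

If all $H_i$ are trigonometric polynomials, this operator has finite rank. Indeed, after $E_j$ is applied the degree in $z_j$ is zero, and each later factor raises it by a bounded amount. This also settles the case $k=0$.

For $k\ge1$ we claim that
\begin{equation}\label{eq:multi}
\|K(H_1,\dots,H_k)\|\le C\prod_{i=1}^k\|H_i\|_{4k}.
\end{equation}
We follow a vector of $\mathcal H$ through the product, measuring it in mixed norms. Initially $1/p_j=1/2$ for every $j$.
\begin{itemize}
\item The factors $S_j$ and $S_j^*=P_+\bar z_j$ are bounded without changing $\mathbf p$, by (A2).
\item The factor $T(H_i)$ has norm at most $C\|H_i\|_{4k}$ if every $1/p_j$ is increased by $1/(4k)$, by H\"older's inequality and (A2).
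\item The factor $E_j$ is a contraction of $L^{\mathbf p}$, by Minkowski's inequality. Its output does not depend on $z_j$, so we may reset $1/p_j$ to $1/4$ without changing the norm.
\end{itemize}
The increases add up to $1/4$. Hence every $1/p_j$ stays in $[1/4,3/4]$, and (A2) always applies. Every coordinate is reset at least once, so at the end $p_j\ge2$ for all $j$. The final mixed norm dominates the $L^2$ norm, which proves \eqref{eq:multi}.

Trigonometric polynomials are dense in $L^{4k}$. Multilinearity and \eqref{eq:multi} now give both compactness and norm continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bundle}]
Call an operator-valued function on $X$ \emph{$*$-strong} if it is bounded and both it and its adjoint are strongly continuous. Call it \emph{compact} if it is norm continuous with compact values. The product of a compact function and a $*$-strong one, in either order, is compact.

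\emph{Step 1: the algebra.}
Let $\Lambda=\Lambda^+\oplus\Lambda^-$ be the exterior algebra of $\CC^d$, split into even and odd degrees. Let $c_j^*$ be exterior multiplication by the $j$th basis vector. These are real matrices, and
\[
c_ic_j+c_jc_i=0,\qquad c_ic_j^*+c_j^*c_i=\delta_{ij}.
\]
Put $\cL=\mathcal H\otimes\Lambda=\cL^+\oplus\cL^-$, and extend $\Theta$ to $\cL$ by complex conjugation on $\Lambda$.

Let $\cA$ be the $C^*$-algebra of bounded functions from $X$ to the operators on $\cL$ that is generated by the constant functions $S_j$, $c_j$ and by $T:H\mapsto T(H)$. Its elements are $*$-strong. Let $\cI_j$ be the closed ideal generated by $E_j$.

In a $C^*$-algebra, the intersection of finitely many closed ideals is the closed span of their product. Thus $\bigcap_j\cI_j$ is the closed span of products of generators and their adjoints in which every $E_j$ occurs. The matrices $c_j,c_j^*$ commute with the other factors. By Lemma~\ref{lem:corner}, every element of $\bigcap_j\cI_j$ is therefore compact.

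\emph{Step 2: a Fredholm family.}
The operators $D_j=S_jc_j+S_j^*c_j^*$ satisfy
\begin{equation}\label{eq:Dj}
D_j^2=1-E_jc_jc_j^*,\qquad D_iD_j=-D_jD_i\quad(i\ne j).
\end{equation}
The spectrum of $T$ avoids $(-\eps,\eps)$, so its negative spectral projection $P$ belongs to $\cA$. Define
\[
\cD=\sum_{j=1}^dPD_jP+(1-P)(c_1+c_1^*)\in\cA .
\]
This element is self-adjoint and interchanges $\cL^+$ and $\cL^-$.

Fix $j$ and compute modulo $\cI_j$. There $S_j$ is unitary, and it commutes with $T$ because $S_j^*TS_j=T$. Hence $D_j$ commutes with $P$. By \eqref{eq:Dj}, the element $PD_jP$ has square $P$ and anticommutes with $PD_iP$ for $i\ne j$. Consequently
\[
\cD^2=1+\Bigl(\sum_{i\ne j}PD_iP\Bigr)^2\ge1\quad\text{modulo }\cI_j .
\]
So the positive part $K=(1-\cD^2)_+$ lies in every $\cI_j$, and it is compact by Step~1. It satisfies $0\le K\le1$ and $\cD^2+K\ge1$. Write $B:\cL^+\to\cL^-$ for the restriction of $\cD$, and $K^\pm$ for the restrictions of $K$ to $\cL^\pm$. Then
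\begin{equation}\label{eq:fred}
B^*B+K^+\ge1,\qquad BB^*+K^-\ge1 .
\end{equation}
In particular, every $B(H)$ is Fredholm.

If $H=C$ is constant, then $P$ commutes with all $D_j$, and
\[
\cD^2=P\sum_j(1-E_jc_jc_j^*)+(1-P).
\]
The kernel consists of the constant functions with values in the negative eigenspace of $C$, tensored with the forms of degree zero. It lies in $\cL^+$, so $\ind B(C)=\nu(C)$.

\emph{Step 3: stabilization.}
The operators $K^-(H)$, $H\in X$, form a compact set of compact operators. For large $R$, the projection $Q$ onto $V=\cP_R\otimes\Lambda^-$ therefore satisfies $\|K^--QK^-Q\|\le\frac12$ on $X$. Then $K^-\le Q+\frac12$, and \eqref{eq:fred} gives $BB^*+Q\ge\frac12$. The space $V$ is $\Theta$-invariant, and $e=\dim V=2^dsR^d$ is even.

Define $A:\cL^+\oplus V\to\cL^-$ by $A(x,v)=Bx+v$. Since $AA^*=BB^*+Q\ge\frac12$, it is onto, and the projection onto its kernel is the $*$-strong function
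\[
\Pi=1-A^*(AA^*)^{-1}A .
\]
Its rank is $\ind A=\ind B+e$. The identity $\Pi(H^\sharp)=\Theta\Pi(H)\Theta^{-1}$ follows from \eqref{eq:Theta}.

It remains to prove norm continuity. If $Bx+v=0$, then $(B^*B+K^+)x=K^+x-B^*v$. Hence $\Pi=K'\Pi$, where
\[
K'(x,v)=\bigl((B^*B+K^+)^{-1}(K^+x-B^*v),\ v\bigr).
\]
The function $K'$ is compact, because $K^+$ is compact, $V$ has finite dimension, and the other factors are $*$-strong. Therefore $\Pi=K'\Pi$ is norm continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Let $k\ge1$ be the rank. By (A4), there is a continuous family of isometries $V_x$ from $\CC^k$ onto the range of $\Pi_x$. Since $\Theta$ maps this range onto that of $\Pi_{-x}$, there is a continuous map $w:\mathbb S^3\to U(k)$ with
\[
\Theta V_x\xi=V_{-x}\,w(x)\,\bar\xi\qquad(\xi\in\CC^k).
\]
Applying $\Theta$ again gives $w(-x)\overline{w(x)}=-I_k$, so $\det w(-x)=(-1)^k\det w(x)$. If $k$ were odd, $\det w$ would be an odd map $\mathbb S^3\to\mathbb S^1$, contrary to (A4).
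\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Take $\Pi$ and $e$ from Proposition~\ref{prop:bundle}. Choose $\delta$ so that $\|\Pi(H)-\Pi(H')\|<\frac14$ whenever $H,H'\in X$ and $\|H-H'\|_1<2\delta$.

Since $Y$ is compact, there is a finite $\sharp$-invariant set $X_0\subseteq X$ with $\dist(H_t,X_0)<\delta$ on $Y$. Put
\[
w_H(t)=\max\{0,\ \delta-\|H_t-H\|_1\},\qquad
A_t=\frac{\sum_{H\in X_0}w_H(t)\,\Pi(H)}{\sum_{H\in X_0}w_H(t)} .
\]
If $H\in X$ and $\|H_t-H\|_1<\delta$, then $\|A_t-\Pi(H)\|<\frac14$. So $A_t$ has no spectrum in $[\frac14,\frac34]$, and its spectral projection $\Pi_t$ for $(\frac12,\infty)$ has the same rank as $\Pi(H)$. The map $t\mapsto\Pi_t$ is norm continuous and $Y$ is connected, so this rank is constant. At $t=\pm\one$ it equals $e+\nu(C_\pm)$, which proves (a).

Under the assumption of (b), $w_{H^\sharp}(-t)=w_H(t)$, and hence $\Pi_{-t}=\Theta\Pi_t\Theta^{-1}$. There is a continuous odd map $\mathbb S^3\to Y$. To construct it, start from $\mathbb S^0\to\{\pm\one\}$. For $k\le2$, an odd map $\mathbb S^k\to Y$ extends over the upper hemisphere of $\mathbb S^{k+1}$, because $Y$ is $2$-connected by (A4). It then extends to the lower hemisphere by oddness. Composing this map with $\Pi_t$ and applying Lemma~\ref{lem:sphere}, we find that $e+\nu(C_+)$ is even.
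\end{proof}

\section{Proofs of the counting results}\label{app:count}

\subsection*{Common reductions}

Let the open interval $I$ meet $\cB(G)$. If $I$ meets $\cR(G)$, then (A1) gives $N_{\bn}(I)\ge c\,n_1\cdots n_d$ for large $\bn$, and Theorems~\ref{thm:bounded} and~\ref{thm:reg} follow. We therefore assume that $I\cap\cR(G)=\varnothing$.

For a.e.\ $\zeta$, the matrix $G(\zeta)$ then has no eigenvalue in $I$. Let $\nu(\zeta)$ be the number of its eigenvalues to the left of $I$. If $\nu=2k$ a.e., then $\cB_1,\dots,\cB_k$ lie to the left of $I$ and the other bands lie to its right, which is excluded. Two cases remain. In each we define random points $\zeta^+,\zeta^-\in\TT^d$ and an event $\Omega$.
\begin{description}
\item[Case A: $\nu$ is not a.e.\ constant.] Let $\zeta^+,\zeta^-$ be independent and uniform, and let $\Omega$ be the event $\nu(\zeta^+)\ne\nu(\zeta^-)$.
\item[Case B: $\nu$ is a.e.\ equal to an odd constant.] Let $\zeta^+$ be uniform, let $\zeta^-=\overline{\zeta^+}$, and let $\Omega$ be the certain event.
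\end{description}
In both cases $p_0=\mathbb P(\Omega)>0$, and $p_0$ does not change when $I$ is replaced by a nonempty open subinterval. The pairs $(\zeta_j^+,\zeta_j^-)$, $j=1,\dots,d$, are independent. For each choice of signs $\sigma$, the point $(\zeta_j^{\sigma_j})_j$ is uniform on $\TT^d$.

After adding a real multiple of the identity to $F$ and multiplying by a positive number, we may assume that
\[
G\in\cX,\qquad(-4\eps,4\eps)\subseteq I,\qquad0<\eps\le\tfrac14 .
\]
Then $\nu(\zeta)=\nu(G(\zeta))$. We choose a Borel representative of $G$ that is everywhere Hermitian, of norm at most $1$, and equal to $G^\sharp$. Thus $(G_a)^\sharp=G_{\bar a}$ for all $a\in\overline\DD{}^d$.

\subsection*{Bounded generating functions}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
\emph{Step 1: many slices have spectrum near zero.}
For a set $J$ of $q$ levels and $\eta\in\TT^{J^c}$, let $T_J(\eta)$ be the Toeplitz operator on $H^2(\TT^J;\CC^{2s})$ with symbol $G(\cdot,\eta)$. Let
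\[
\Sigma_J=\{\eta:\ \|T_J(\eta)x\|<\eps\|x\|\text{ for some polynomial }x\}.
\]
This set is measurable, since countably many $x$ suffice. We claim that
\begin{equation}\label{eq:slices}
\mu(\Sigma_J)\ge3^{-d}p_0\qquad\text{for some }J .
\end{equation}

Define $\gamma:[-1,1]^d\to\overline\DD{}^d$ by $\gamma(t)_j=|t_j|\zeta_j^\pm$ for $\pm t_j\ge0$, and let $H_t=G_{\gamma(t)}$. By Lemma~\ref{lem:mobius}(b), applied on each orthant, $t\mapsto H_t$ is almost surely continuous. Moreover $H_{\pm\one}=G(\zeta^\pm)$, and in Case~B we have $H_{-t}=H_t^\sharp$.

Consider a face $(J,\sigma)$ of $Y$, and put $\eta=(\zeta_j^{\sigma_j})_{j\notin J}$. For $t$ in the relative interior of this face, $T(H_t)$ is unitarily equivalent to $T_J(\eta)\otimes1$, by Lemma~\ref{lem:mobius}(a). If $\eta\notin\Sigma_J$, it follows that $H_t\in\cX_\eps$ for these $t$. Since $\cX_\eps$ is closed, the same then holds on the closed face.

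Suppose that this happens for every face. Then Proposition~\ref{prop:cube} applies with
\[
X=\{H_t,H_t^\sharp:\ t\in Y\},\qquad C_\pm=G(\zeta^\pm).
\]
On $\Omega$, this contradicts its part (a) in Case~A and its part (b) in Case~B. So, almost surely on $\Omega$, some face has $\eta\in\Sigma_J$. Each $\eta$ is uniform and there are at most $3^d$ faces, which proves \eqref{eq:slices}.

\emph{Step 2: from slices to matrices.}
Fix $J$ as in \eqref{eq:slices}. Let $V_R\subset H^2(\TT^J;\CC^{2s})$ consist of the polynomials of degree less than $R$ in each variable, and let $\Psi_R(\eta)$ be the compression of $T_J(\eta)^2$ to $V_R$. The sets $\{\eta:\lambda_{\min}(\Psi_R(\eta))<\eps^2\}$ increase to $\Sigma_J$ as $R\to\infty$.

Let $n_j\ge R$ for $j\in J$, and put $\bn'=(n_j)_{j\notin J}$. Let $x$ be a $V_R$-valued polynomial in the remaining variables, of degree less than $n_j$ in each $z_j$. Then $x\in\cP_{\bn}$. The projection onto $\cP_{\bn}$ is dominated by the Riesz projection in the variables of $J$, so
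\[
\|T_{\bn}(G)x\|^2\le\int\|T_J(\eta)x(\eta)\|^2\,d\mu(\eta)=\langle T_{\bn'}(\Psi_R)x,x\rangle .
\]
By the min-max principle, $T_{\bn}(G)^2$ has at least as many eigenvalues below $\eps^2$ as $T_{\bn'}(\Psi_R)$. Apply (A1), let $R\to\infty$, and use \eqref{eq:min}. This gives
\[
\liminf_{\bn\to\infty}\frac{2N_{\bn}(I)}{\beta(\bn)}\ge\mu(\Sigma_J)\ge3^{-d}p_0 .
\]

\emph{Step 3: subdivision.}
The same argument applies to every nonempty open subinterval of $I$, with the same $p_0$. Adding the bounds for $k$ disjoint subintervals multiplies the right-hand side by $k$, and $k$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HW}]
The spectra lie in $[m,M]=\cB(G)$. Cover $[m,M]$ by finitely many open intervals of arbitrarily small length, each of which meets it. By Theorem~\ref{thm:bounded}, all of them contain eigenvalues for large $\bn$. This is Hausdorff convergence. The last assertion follows because the norm of the inverse is the reciprocal of the distance from $0$ to the spectrum.
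\end{proof}

\subsection*{Regulated generating functions}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
By \eqref{eq:G}, the symbol $G$ is regulated. All constants below are independent of $\bn$.

\emph{Step 1: resonant points.}
Let $X^*$ be the closure of $\{G_a:a\in\DD^d\}$ in $\cX$. It is $\sharp$-invariant, and it is compact by Lemma~\ref{lem:mobius}(c). Put $X=X^*\cap\cX_\eps$. For a.e.\ $\zeta$, the constant $G(\zeta)$ lies in $X$, by Lemma~\ref{lem:mobius}(b) and because it has no eigenvalue in $I$. Let $\delta$ be given by Proposition~\ref{prop:cube} for this $X$. The open sets
\[
O_R=\{H\in\cX:\ \|T(H)x\|<\eps\text{ for some unit vector }x\in\cP_R\}
\]
increase to $\cX\setminus\cX_\eps$. By compactness, we can fix $R$ with
\begin{equation}\label{eq:cover}
\{H\in X^*:\dist(H,X)\ge\delta\}\subseteq O_R .
\end{equation}
Call $a\in\DD^d$ \emph{resonant} if $G_a\in O_R$. The resonant points form an open set.

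\emph{Step 2: a resonant point attracts eigenvectors.}
Set
\[
\kappa=2dR^{1+d/2}/\eps,\qquad L=64\pi dR^d .
\]
For $b\in\DD\setminus\{0\}$, define $h_b$ on $\TT$ to be $(1-|b|)^{-1/2}$ at the points within angular distance $L(1-|b|)$ of $b/|b|$, and $0$ elsewhere. Put $h_a(z)=\prod_jh_{a_j}(z_j)$.

Let $\mathcal E\subseteq\cP_{\bn}$ be the spectral subspace of $T_{\bn}(G)$ for $(-4\eps,4\eps)$. Choose an orthonormal basis $(v_i)$ of $\mathcal E$, and put $\varrho(z)=(\sum_i|v_i(z)|^2)^{1/2}$. Then
\begin{equation}\label{eq:rho}
\|\varrho\|_2^2=\dim\mathcal E\le2N_{\bn}(I),\qquad |v|\le\varrho\ \text{ for every unit vector }v\in\mathcal E .
\end{equation}
We claim that every resonant $a$ with $\frac12\le|a_j|\le1-\kappa/n_j$ for all $j$ satisfies
\begin{equation}\label{eq:attract}
\int h_a\varrho\,d\mu\ge c_1:=\tfrac18(2R)^{-d/2}.
\end{equation}

Take a unit vector $x\in\cP_R$ with $\|T(G_a)x\|<\eps$, and let $y=U_ax$. By \eqref{eq:cov}, $\|T(G)y\|<\eps$. The norms of the coefficients of $x$ have sum at most $R^{d/2}$, so $|y|\le R^{d/2}|k_a|$ on $\TT^d$.

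In one variable, the function $g=k_b\psi_{-b}^{\,l}$ with $0\le l<R$ has norm $1$, and $|g'|\le2R|k_b|/(1-|b|)$ on $\TT$. By Parseval's identity, its part of degree at least $n$ has norm at most $2R/(n(1-|b|))$. Each monomial of $x$ is mapped by $U_a$ to a product of $d$ such functions. Hence the projection $y'$ of $y$ onto $\cP_{\bn}$ satisfies
\[
\|y-y'\|\le R^{d/2}\cdot\frac{2dR}{\kappa}=\eps .
\]
Therefore $\|y'\|\ge\frac34$ and $\|T_{\bn}(G)y'\|\le2\eps$. The component of $y'$ orthogonal to $\mathcal E$ thus has norm at most $\frac12$. So there is a unit vector $v\in\mathcal E$ with $|\langle y,v\rangle|\ge\frac14$, and consequently
\[
\int|k_a|\,|v|\,d\mu\ge\tfrac14R^{-d/2}.
\]
For $|b|\ge\frac12$, we have $|k_b|^2\le\pi^2(1-|b|)/t^2$ at angular distance $t$ from $b/|b|$. The integral of $|k_b|^2$ outside the support of $h_b$ is therefore at most $\pi/L$. By the Cauchy--Schwarz inequality, the region outside the support of $h_a$ contributes at most $(\pi d/L)^{1/2}=\frac18R^{-d/2}$ to the last integral. On the support, $|k_a|\le2^{d/2}h_a$ and $|v|\le\varrho$. This proves \eqref{eq:attract}.

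\emph{Step 3: a random cube contains a resonant point.}
Let $u_1,\dots,u_d$ be uniform on $[\frac13,\frac23]$, independent of each other and of $\zeta^\pm$. Put
\[
r_j=1-\kappa/n_j,\qquad \rho_j=1-n_j^{-u_j}.
\]
For large $\bn$ we have $\frac12\le\rho_j\le r_j$. Almost surely, $\zeta_j^\pm=e^{\I\theta_j^\pm}$ with $|\theta_j^\pm|<\pi$. Define a path $\gamma_j:[-1,1]\to\DD$ as follows. For $|t|\le\frac12$, it is the arc
\[
\gamma_j(t)=\rho_j\exp\Bigl(\I\bigl[(\tfrac12+t)\theta_j^++(\tfrac12-t)\theta_j^-\bigr]\Bigr).
\]
For $\frac12\le\pm t\le1$, it runs at constant speed along the radius from $\rho_j\zeta_j^\pm$ to $r_j\zeta_j^\pm$. The paths $\gamma_1,\dots,\gamma_d$ are independent. Put $\gamma(t)=(\gamma_j(t_j))_j$ and $H_t=G_{\gamma(t)}$. In Case~B we have $\gamma(-t)=\overline{\gamma(t)}$, and so $H_{-t}=H_t^\sharp$.

By Lemma~\ref{lem:mobius}(b), the probability that $\|H_{\pm\one}-G(\zeta^\pm)\|_1<\delta$ for both signs tends to $1$ as $\bn\to\infty$. When this holds together with $\Omega$, Proposition~\ref{prop:cube} almost surely rules out that $\dist(H_t,X)<\delta$ on all of $Y$. By \eqref{eq:cover}, the set $\gamma(Y)$ then contains a resonant point.

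Hence, for each large $\bn$, there is a face $(J,\sigma)$ whose image under $\gamma$ contains a resonant point with probability at least $p_1=3^{-d}p_0/2$. Call this event $\Omega_1$. Fix a dense sequence in the face. On $\Omega_1$, let $a=\gamma(t)$, where $t$ is the first term of the sequence with resonant image. Since resonance is an open condition, $a$ is well defined and measurable.

\emph{Step 4: averaging.}
Let $h=\EE[1_{\Omega_1}h_a]\in L^2(\TT^d)$. By \eqref{eq:rho} and \eqref{eq:attract},
\begin{equation}\label{eq:CS}
(c_1p_1)^2\le\Bigl(\int h\varrho\,d\mu\Bigr)^2\le2N_{\bn}(I)\,\|h\|_2^2 .
\end{equation}
Also $\|h\|_2^2=\EE[1_{\Omega_1}\langle h,h_a\rangle]$, so it suffices to bound $\langle h,h_b\rangle$ for each fixed possible value $b$ of $a$. Such a point has $1-|b_j|\le n_j^{-1/3}$ for all $j$, and $|b_j|=r_j$ for $j\notin J$. By independence,
\begin{equation}\label{eq:prod}
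\langle h,h_b\rangle\le
\prod_{j\in J}\EE\sup_{|t|\le1}\langle h_{\gamma_j(t)},h_{b_j}\rangle\;
\prod_{j\notin J}\EE\langle h_{\gamma_j(\sigma_j)},h_{b_j}\rangle .
\end{equation}
For $\alpha,\alpha'\in\DD\setminus\{0\}$ with $\ell=1-|\alpha|$ and $\ell'=1-|\alpha'|$, the definition gives
\[
\langle h_\alpha,h_{\alpha'}\rangle\le L\,e^{-|\log\ell-\log\ell'|/2}\le L .
\]
This inner product vanishes unless the angular distance between $\alpha$ and $\alpha'$ is at most $L(\ell+\ell')$.

Each $\zeta_j^\pm$ is uniform, so a factor of \eqref{eq:prod} with $j\notin J$ is at most $L^2\kappa/n_j$. For the same reason, the two radial parts of $\gamma_j$ contribute at most $2L^2n_j^{-1/3}$ to a factor with $j\in J$. On the arc we have $\log\ell=-u_j\log n_j$, so the arc contributes at most
\[
3L\int_\RR e^{-|u\log n_j+\log(1-|b_j|)|/2}\,du=\frac{12L}{\log n_j}.
\]
By \eqref{eq:min}, it follows that
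\[
\|h\|_2^2\le C\prod_{j\in J}\frac1{\log n_j}\prod_{j\notin J}\frac1{n_j}\le\frac C{\beta_{\log}(\bn)} .
\]
Together with \eqref{eq:CS}, this proves the theorem.
\end{proof}

\subsection*{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Write the intervals, in increasing order, as $[x_k-y_k\sqrt q,\ x_k+y_k\sqrt q]$, and take $F=\diag(x_k+y_kF_{\sgn})_{k=1}^s$. The eigenvalues of its embedded symbol are the endpoints, so the bands are the given intervals. Up to a permutation, $T^\tau_{\bn}(F)$ is a direct sum of $s$ scalar quaternion Toeplitz matrices. By localization, the $k$th of them has its spectrum in the $k$th interval.

For (b) and (c), let $\mathcal N_n(f,t)$ be the number of eigenvalues of the complex matrix $T_n(f)$ in $[-t,t]$. By \eqref{eq:pauli}, $T_{\bn}(G_f)=\sum_{j\le q}A_j\otimes\Gamma_j$, where $A_j$ acts as $T_{n_j}(f)$ on the $j$th level. The $A_j$ commute and the $\Gamma_j$ anticommute, so $T_{\bn}(G_f)^2=\sum_{j\le q}A_j^2\otimes I_2$. Therefore
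\begin{equation}\label{eq:upper}
N_{\bn}\bigl((-t,t)\bigr)\le\prod_{j\le q}\mathcal N_{n_j}(f,t)\prod_{j>q}n_j .
\end{equation}

(b) The function $F_{\sgn}$ has bounded variation on circles. For $f=\sgn$ we have $\|T_n(f)\|\le1$, $\sum_k|\hat f_k|^2=1$ and $\hat f_k=O(1/|k|)$. Hence
\[
(1-t^2)\,\mathcal N_n(f,t)\le\tr\bigl(I_n-T_n(f)^2\bigr)=\sum_k\min\{|k|,n\}\,|\hat f_k|^2=O(\log n),
\]
and \eqref{eq:upper} gives the claim.

(c) Let $\mathcal S$ be the set of odd measurable functions $\TT\to\{-1,1\}$, modulo null sets. It is complete in the $L^1$ metric. For $l\ge1$, put
\[
\mathcal U_l=\{f\in\mathcal S:\ \mathcal N_n(f,\tfrac15)\le\omega_n^{1/q}\text{ for some }n\ge l\}.
\]
The number of eigenvalues in a closed interval is upper semicontinuous in the matrix, so $\mathcal U_l$ is open. We show that it is dense. Baire's theorem then gives $f\in\bigcap_l\mathcal U_l$, and \eqref{eq:upper} completes the proof.

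Step functions are dense in $\mathcal S$; let $f_0$ be one of them. Choose a smooth even $\varphi:\TT\to[0,1]$ that equals $1$ near the jumps of $f_0$ and has support of arbitrarily small measure. Put
\[
u=(1-\varphi)f_0,\qquad v=\tfrac13\varphi f_0,\qquad w=u+v,\qquad g_n=u+(1+2\cos n\theta)\,v .
\]
Then $u$ is smooth, and $v$ and $w$ have bounded variation. The function $w$ has the sign of $f_0$, and $\frac13\le|w|\le1$. The function $g_n$ is odd, satisfies $|g_n|\le1$, and equals $f_0$ outside the support of $\varphi$.

Let $C_n$ be the optimal circulant of $T_n(w)$ in the sense of T.~Chan \cite{Chan}, with first column
\[
c_k=\Bigl(1-\frac kn\Bigr)\hat w_k+\frac kn\,\hat w_{k-n},\qquad0\le k<n .
\]
It is Hermitian, and its eigenvalues are the values of the $n$th Fej\'er mean of $w$ at the points $2\pi j/n$. For a suitable absolute constant $A$, the Fej\'er kernel has mass at most $\frac1{16}$ outside $[-A/n,A/n]$. At distance greater than $A/n$ from the jumps, the Fej\'er mean therefore has modulus at least $\frac13\cdot\frac{15}{16}-\frac1{16}=\frac14$. So only $O(1)$ eigenvalues of $C_n$ have modulus less than $\frac14$.

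For $0\le k<n$,
\[
\widehat{(g_n)}_k-c_k=\frac kn\,\hat w_k+\frac{n-k}n\,\hat v_{k-n}+\hat v_{k+n}-\frac kn\,\hat u_{k-n}
=O\Bigl(\frac1n+|\hat u_{k-n}|\Bigr).
\]
The $k$th diagonal has $n-k$ entries, and $\sum_j|j|\,|\hat u_j|^2<\infty$. Hence the Hermitian matrices $T_n(g_n)-C_n$ are bounded in the Frobenius norm. By the Hoffman--Wielandt inequality, $\mathcal N_n(g_n,\frac15)=O(1)$.

Fix $n\ge l$ with $\mathcal N_n(g_n,\frac15)\le\omega_n^{1/q}$. Every measurable function with values in $[-1,1]$ is a weak-$*$ limit of functions with values $\pm1$. Apply this to $g_n$ on the part of $(0,\pi)$ in the support of $\varphi$, and extend by oddness. We obtain elements of $\mathcal S$ that equal $f_0$ outside that support, and whose $n\times n$ Toeplitz matrices converge to $T_n(g_n)$. By upper semicontinuity, one of them lies in $\mathcal U_l$. Its distance from $f_0$ is at most twice the measure of the support of $\varphi$, so $\mathcal U_l$ is dense.
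\end{proof}

\end{document}
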